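# Lossless and fixed-parameter tractable data-driven analysis and controller design under aperiodic sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unknown discrete-time linear systems whose feedback loop is closed at arbitrary instants at most $\bar h$ steps apart. Existing conditions that certify such a bound from noisy data are only sufficient. For full-rank state-input data with a quadratic or pointwise noise bound, we give finite tests, indexed by a horizon and a gain bound, that are necessary and sufficient: a static gain stabilizes all consistent systems if and only if it passes one of them, and such a gain is found whenever one exists. For a quadratic noise bound, each test inspects lists of plants, gains and sampling patterns whose lengths depend only on the accuracy, a normalized horizon and, for design, the number of inputs. With these parameters fixed, the cost is cubic in the state dimension and logarithmic in the horizon. The dependence on the parameters is an iterated exponential, so the result is a theoretical one. In an example, the tests certify every sampling bound, while no method based on a common Lyapunov function certifies any.

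## I. Introduction

Packet losses and shared communication channels make the sampling instants of a control loop irregular. The maximum sampling interval (MSI) measures how much of this irregularity the loop tolerates, and many model-based methods estimate it [2]. When only a noisy trajectory is available, a guarantee has to cover every system that could have produced that trajectory.

Wildhagen, Berberich, Hertneck and Allgöwer [1] posed this problem in discrete time. They obtained linear matrix inequalities (LMIs) for analysis and design from a robust input/output approach and from a switched systems approach. The first was sharpened in [3] using the exact gain and a passivity property of the delay operator, and looped functionals were used in [4]. All of these conditions are only sufficient, and they require one Lyapunov certificate for all consistent systems. For $\bar h=1$ and a quadratic noise bound, the matrix S-lemma [5] is lossless for a common quadratic Lyapunov function, and the real stability radius [6] solves the analysis problem exactly.

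This article replaces the data-driven theorems of [1, Sections III-D and IV-C] by necessary and sufficient criteria, for both noise models used there and for full-rank data. We approximate the worst-case contraction factor of the closed loop over $T$ steps to any accuracy $\varepsilon$, and we minimize it globally over all gains of bounded norm. The consistent systems form a continuum of dimension up to $n(n+m)$, and the minimization is nonconvex. Nevertheless, for a quadratic noise bound, it suffices to inspect a number of plants, gains and sampling patterns that is *independent of the state dimension $n$*. This number depends only on $\varepsilon$, on the horizon measured in the time scale of the plant and, for design, on the number $m$ of inputs. For pointwise bounds it also depends on the data length and a conditioning constant.

Necessity alone could be obtained by gridding, and related exact tools are parameter-dependent Lyapunov functions [7] and decision methods [8]. Gridding and decision methods are exponential in the number of unknowns. Scenario methods [9] avoid this, but their guarantees are probabilistic. The closest algorithms are those for systems of few quadratic equations [10], [11]. Their exponent grows with the number of equations, and they do not treat the alternation between gain and plant. We are not aware of an earlier lossless design with dimension-free test sets.

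Our proof uses the principle that moments determine vectors up to approximate symmetries, which is familiar from operator theory and model theory [12], [13]; see [14] for a related compactness result. The averaging of projections in the Appendix is modeled on quasicentral approximate units [15]. The subspace construction adapts the convexity argument for joint essential numerical ranges [16], combined with Blackwell's steering rule [17].

Section II states the problems, and Section III develops the tests. Section IV contains an example and discusses complexity. Section V concludes.

We write $\mathbb N_{[a,b]}$ for the integers in $[a,b]$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm and $\dagger$ for the pseudoinverse. A contraction is a matrix of norm at most one. For a random vector $v$, let $|v|_{\mathbb E}:=(\mathbb E|v|^2)^{1/2}$. A *matrix operation* is a sum, a product, the computation of an orthonormal basis or a symmetric eigendecomposition. We count these and semidefinite programs (SDPs) as exact primitives.

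## II. Setup and Problem Statement

### A. System under aperiodic sampling

As in [1], the closed loop is
$$x(t+1)=Ax(t)+BKx(t_k),\qquad t_k\le t<t_{k+1},\tag{1}$$
with $x(t)\in\mathbb R^n$, $K\in\mathbb R^{m\times n}$, $t_0=0$ and arbitrary $t_{k+1}-t_k\in\mathbb N_{[1,\bar h]}$. The matrices $A,B$ are real, constant and unknown.

### B. Available data

We are given $N$ steps of $x(t+1)=Ax(t)+Bu(t)+B_dd(t)$, where $B_d\in\mathbb R^{n\times n_d}$ is known and has full column rank. Let $X^+$, $Z$ and $D$ have the columns $x(t+1)$, $(x(t),u(t))$ and $d(t)$, respectively. The disturbance lies in a known set $\mathcal D$, described by a quadratic bound
$$DQ_dD^\top+DS_d+S_d^\top D^\top+R_d\succeq0,\qquad Q_d\prec0,\tag{2}$$
or by a pointwise bound
$$|d(t)|\le\bar d,\qquad t\in\mathbb N_{[0,N-1]}.\tag{3}$$
The consistent systems form the set
$$\Sigma_{AB}:=\{[A\ \ B]\mid X^+=[A\ \ B]Z+B_dD\text{ for some }D\in\mathcal D\}.$$
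We treat both bounds through one description.

**Assumption 1.** For known matrices with at most $n+m$ rows and columns,
$$\begin{aligned}\Sigma_{AB}&=\{[A_0\ \ B_0]+E\Delta[C_1\ \ C_2]\mid\Delta\in\Omega\},\\ \Omega&=\{\Delta\mid\|\Delta\|\le1,\ \|G_i+L_i\Delta R_i\|\le1,\ i\in\mathbb N_{[1,c]}\},\end{aligned}\tag{4}$$
where $c\ge0$, $\chi\ge1$, $\|G_i\|\le1-1/\chi$ and $\|L_i\|,\|R_i\|\le\chi$.

**Lemma 2.** Let $Z$ have full row rank. Under (2), Assumption 1 holds with $c=0$ and $\chi=1$. Under (3), it holds with $c=N$ and some $\chi$, provided that some consistent system satisfies (3) strictly.

*Proof.* Fix a solution $(\Theta_1,D_1)$ of $X^+=\Theta Z+B_dD$. By the rank conditions, all solutions are given by $\Theta=\Theta_1+B_d\Xi$ and $D=D_1-\Xi Z$.

As in [18], completing the square turns (2) into $(\Xi-\Xi_0)Y(\Xi-\Xi_0)^\top\preceq Y_0$, where $Y=-ZQ_dZ^\top\succ0$ and $Y_0\succeq0$. This is equivalent to $\Xi=\Xi_0+Y_0^{1/2}\Delta Y^{-1/2}$ with $\|\Delta\|\le1$.

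Under (3), choose $D_1$ strictly feasible. Every consistent $\Xi$ has norm at most $\rho:=2\bar d\sqrt N\|Z^\dagger\|$. Take $[A_0\ B_0]=\Theta_1$, $E=\rho B_d$, $[C_1\ C_2]=I$ and $L_i=-I$, and let $G_i$ and $R_i$ be the $i$-th columns of $D_1/\bar d$ and $\rho Z/\bar d$. ∎

The LMIs of [1] need the rank condition too, since they force a matrix of the form $ZQZ^\top$ to be definite.

### C. Problem statement

We call $K$ *robustly stabilizing* if the origin of (1) is asymptotically stable for every $[A\ B]\in\Sigma_{AB}$ and every sampling sequence.

**Problem 1 (Analysis).** Determine whether a given $K$ is robustly stabilizing.

**Problem 2 (Controller design).** Find a robustly stabilizing $K$.

**Problem 3 (MSI).** Find the supremum $\bar h_{\rm MSI}$ of all $\bar h$ for which the given gain, respectively some gain, is robustly stabilizing.

## III. Test Set Approach

Assumption 1 is in force throughout this section.

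### A. Main idea

Fix an integer $T\ge\bar h$. For a set $\sigma\subseteq\mathbb N_{[0,T]}$ containing $0$, let $\sigma(t)$ be its largest element not exceeding $t$. We call $\sigma$ a *pattern* if $t-\sigma(t)<\bar h$ for all $t\in\mathbb N_{[0,T]}$. The patterns are exactly the restrictions of sampling sequences to $[0,T]$.

Let $\Psi(K,\Delta,\sigma)$ be the matrix that maps $x(0)$ to $x(\sigma(T))$, and define the contraction factor
$$\gamma(K):=\max\{\|\Psi(K,\Delta,\sigma)\|\mid\Delta\in\Omega,\ \sigma\text{ a pattern}\}.$$
A standard argument (cf. [19]) shows that this number captures stability.

**Lemma 3.** If $\gamma(K)<1$ for some $T\ge\bar h$, or if $K$ is robustly stabilizing, then there are $M\ge1$ and $\alpha>0$ such that
$$|x(t)|\le Me^{-\alpha t}|x(0)|\tag{5}$$
for all consistent systems and sampling sequences. Conversely, (5) implies $\gamma(K)\le Me^{-\alpha(T-\bar h)}$.

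*Proof.* Suppose there are $\theta<1$ and $T'$ such that every closed loop has a sampling instant in $[1,T']$ at which its transition matrix has norm at most $\theta$. Restarting at such instants gives (5), because $\Sigma_{AB}$ is bounded.

If $\gamma(K)<1$, the instant $\sigma(T)$ has this property. If $K$ is robustly stabilizing, then each point of the compact space $\Sigma_{AB}\times\mathbb N_{[1,\bar h]}^{\mathbb N}$ has an index $k$ for which the transition matrix to $t_k$ has norm below $1/2$. The same $k$ works in a neighborhood, so a finite subcover bounds $k$ uniformly.

The last claim follows from $\sigma(T)>T-\bar h$. ∎

An orthogonal change of coordinates that preserves the matrices in (4) maps each gain to an equally good gain and each worst-case plant to a worst-case plant. In general there is no nontrivial symmetry of this kind. We show that there are always enough *approximate* symmetries to move every gain and every trajectory close to one of boundedly many representatives.

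### B. Approximate symmetries of the data

Fix a gain bound $\kappa>0$ and numbers $\omega>0$ and $\tau$ with
$$\omega\ge\max\{\|A_0-I\|,\ \kappa\|B_0\|,\ \|E\|\,\|[C_1\ \ \kappa C_2]\|\},\qquad\tau\ge\max\{1,\omega T\}.\tag{6}$$
Thus $\tau$ is the horizon measured in the time scale $1/\omega$.

In the constructions and proofs below, we rescale the input so that $\kappa=1$. We also move a scalar factor between $E$ and $[C_1\ C_2]$ so that $\|[C_1\ C_2]\|\le1$ and $\|E\|\le\omega$. With the contractions $F_1=(A_0-I)/\omega$, $F_2=B_0/\omega$ and $F_3=E/\omega$, system (1) reads
$$x(t+1)=x(t)+\omega\big(\mathsf Ax(t)+\mathsf Bx(\sigma(t))\big),\tag{7}$$
where $\mathsf A=F_1+F_3\Delta C_1$ and $\mathsf B=(F_2+F_3\Delta C_2)K$. Both have norm at most $2$ if $\|K\|\le1$.

Let $\Gamma:=e^{4\tau}$. If $\tilde x$ solves (7) with an additional forcing $\omega r(t)$, then in each step the running maximum of $|\tilde x|$ is multiplied by at most $1+4\omega$ and increased by at most $\omega|r(t)|$. Hence
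$$\max_{t\le T}|\tilde x(t)|\le\Gamma\Big(|\tilde x(0)|+\omega\sum_{t<T}|r(t)|\Big).\tag{8}$$
In particular, solutions of (7) with $|x(0)|=1$ satisfy
$$|x(t)|\le\Gamma,\qquad|x(t)-x(t')|\le4\omega\Gamma|t-t'|,\qquad t,t'\le T.\tag{9}$$

The data enter through the list of contractions
$$\mathcal F_0:=\big(F_1,F_2,F_3,C_1,C_2,\ (G_i,L_i/\chi,R_i/\chi)_{i=1}^c\big).$$
They act between the state space, the input space, and the domains and codomains of $\Delta$ and of the $G_i$. We regard these spaces as distinct. A *tuple* $y=(y_a)$ is a finite sequence of vectors of norm at most one, each in one of the spaces. Its *type* records which space each entry belongs to.

**Definition 4.** Let $\mathcal F$ be a list of contractions between these spaces. An *$\eta$-symmetry* of $\mathcal F$ is a random choice, with finitely many outcomes, of a symmetric orthogonal matrix on each space, all denoted by $U$, such that
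$$|(UFU-F)v|_{\mathbb E}\le\eta|v|$$
for every deterministic $v$ and every $F$ that belongs to $\mathcal F$ or is the transpose of a member. It *sends* a tuple $y$ to a deterministic tuple $y'$ if $|Uy_a-y_a'|\le\eta$ for all $a$ and all outcomes.

The next lemma is the main technical contribution.

**Lemma 5.** Let $\mathcal F$ consist of $p$ contractions, let $\eta\in(0,1)$, and fix a type of length at most $s$. One can compute a finite set $\mathcal N$ of tuples of this type with the following property. For every tuple $y$ of this type there is $y'\in\mathcal N$ such that, for every tuple $z$ of any type and length at most $s$, some $\eta$-symmetry sends both $y$ to $y'$ and $z$ to some tuple $z'$.

The size of $\mathcal N$ and the number of matrix operations are at most triply exponential in a polynomial of $p$, $s$ and $1/\eta$, regardless of the dimensions. The operations involve matrices of order at most $s$ times the total dimension.

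The proof is given in the Appendix. The second tuple is needed for design, where a gain must be replaced before its worst-case trajectory is known.

### C. Transfer of trajectories

Given $\varepsilon\in(0,1)$, set
$$\eta:=\frac{\varepsilon}{80\chi^3\tau\Gamma^2},\qquad g:=\lfloor\eta/\omega\rfloor+1,\qquad q:=\lfloor T/g\rfloor+1.\tag{10}$$
Then $\omega(g-1)\le\eta$ and $q\le\tau/\eta+1$. We split $\mathbb N_{[0,T]}$ into $q$ *cells* starting at $0,g,\dots,(q-1)g$.

The *snapshot tuple* of a solution of (7) with $|x(0)|=1$ consists of the $3q$ vectors
$$\xi_j=x(jg)/\Gamma,\qquad\varphi_j=\Delta C_1\xi_j,\qquad\psi_j=\Delta C_2K\xi_j,\qquad 0\le j<q.$$
Conversely, with a gain $K'$ and any tuple $y'=(\xi_j',\varphi_j',\psi_j')_j$ of this type, we associate the SDP feasibility problem
$$\Delta'\in\Omega,\qquad|\Delta'C_1\xi_j'-\varphi_j'|\le7\chi^3\eta,\qquad|\Delta'C_2K'\xi_j'-\psi_j'|\le7\chi^3\eta\quad\text{for all }j.\tag{11}$$

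**Lemma 6.** Let $K,K'$ be contractions. Let $x$ solve (7) for $(K,\Delta,\sigma)$ with $\Delta\in\Omega$ and $|x(0)|=1$. Suppose an $\eta$-symmetry $U$ of $\mathcal F_0$ sends the snapshot tuple of $x$ to $y'$ and satisfies $|(UKU-K')v|_{\mathbb E}\le\eta|v|$ for all $v$. Then (11) is feasible, and each of its solutions satisfies
$$\|\Psi(K',\Delta',\sigma)\|\ge|x(\sigma(T))|-3\varepsilon/4.$$

*Proof.* Let $(F,F')$ be $(K,K')$, or let $F=F'\in\mathcal F_0$. We have $UFv-F'v'=UFU(Uv-v')+(UFU-F')v'$. For deterministic $v,v'$ with $|v'|\le1$, this gives
$$|UFv-F'v'|_{\mathbb E}\le|Uv-v'|_{\mathbb E}+\eta.\tag{12}$$

*Feasibility.* Write $F^U:=UFU$ and define the contraction $\bar\Delta:=\mathbb E\Delta^U$. By (12), the vector
$$\bar\Delta C_1\xi_j'-\varphi_j'=\mathbb E\big[\Delta^U(C_1\xi_j'-UC_1\xi_j)+U\varphi_j-\varphi_j'\big]$$
has norm at most $3\eta$. Using (12) twice, we obtain in the same way $|\bar\Delta C_2K'\xi_j'-\psi_j'|\le4\eta$.

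The contraction $\mathbb E(G_i+L_i\Delta R_i)^U$ differs from $G_i+L_i\bar\Delta R_i$ by
$$\mathbb E\big[(G_i^U-G_i)+(L_i^U-L_i)\Delta^UR_i^U+L_i\Delta^U(R_i^U-R_i)\big].$$
Multiply by unit vectors on both sides and apply Definition 4 to $G_i$, $L_i^\top/\chi$ and $R_i/\chi$. This bounds the norm of the difference by $\eta+2\chi^2\eta\le3\chi^2\eta$.

Put $\theta:=3\chi^3\eta<1$ and $\Delta':=(1-\theta)\bar\Delta$. Then
$$\|G_i+L_i\Delta'R_i\|\le(1-\theta)(1+3\chi^2\eta)+\theta(1-1/\chi)\le1.$$
Thus $\Delta'\in\Omega$, and its residuals in (11) are at most $4\eta+\theta\le7\chi^3\eta$.

*Lower bound.* Let $\Delta'$ be any solution of (11), and let $\mathsf A',\mathsf B'$ be the matrices in (7) for $(K',\Delta')$. Since $\mathsf A\xi_j=F_1\xi_j+F_3\varphi_j$ and $\mathsf B\xi_j=F_2K\xi_j+F_3\psi_j$, (11) and (12) yield
$$|U\mathsf A\xi_j-\mathsf A'\xi_j'|_{\mathbb E}\le(4+7\chi^3)\eta,\qquad|U\mathsf B\xi_j-\mathsf B'\xi_j'|_{\mathbb E}\le(5+7\chi^3)\eta.$$
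Replacing $\xi_j'$ by $U\xi_j$ adds at most $2\eta$ to each bound. For $t$ in cell $j$, (9) gives $|x(t)/\Gamma-\xi_j|\le4\eta$. The matrices $U\mathsf A-\mathsf A'U$ and $U\mathsf B-\mathsf B'U$ have norm at most $4$, so replacing $\xi_j$ by $x(t)/\Gamma$ adds at most another $16\eta$ to each. Therefore
$$r(t):=(U\mathsf A-\mathsf A'U)x(t)+(U\mathsf B-\mathsf B'U)x(\sigma(t))$$
satisfies $\mathbb E|r(t)|\le(45+14\chi^3)\Gamma\eta\le59\chi^3\Gamma\eta$.

The signal $Ux$ solves (7) for $(K',\Delta',\sigma)$ with forcing $\omega r$. Applying (8) to its difference from the unforced solution with the same initial state gives
$$\mathbb E\big|Ux(\sigma(T))-\Psi(K',\Delta',\sigma)Ux(0)\big|\le59\chi^3\tau\Gamma^2\eta\le3\varepsilon/4.$$
The claim follows because $U$ is orthogonal. ∎

The number of patterns can be reduced as well. Let $\mathcal S$ be the set of patterns that are unions of cells. It has at most $2^q$ elements.

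**Lemma 7.** For each pattern $\sigma$ there is $\sigma'\in\mathcal S$ such that $\|\Psi(K,\Delta,\sigma)-\Psi(K,\Delta,\sigma')\|\le\varepsilon/4$ for all contractions $K$ and all $\Delta\in\Omega$.

*Proof.* Let $\sigma'$ be the union of the cells that meet $\sigma=\{t_k\}$. It contains $\sigma$, so it is a pattern.

Suppose $\sigma(t)=t_k$. Then $0\le\sigma'(t)-t_k\le g-1$, unless $t$ shares a cell with the next element $t_{k+1}$ of $\sigma$. For each $k$, this exception concerns at most $g-1$ times $t$, at which $\sigma'(t)-t_k\le t_{k+1}-t_k$. It does not occur at $t=T$. Consequently,
$$\sum_{t<T}\big(\sigma'(t)-\sigma(t)\big)\le2(g-1)T,\qquad\sigma'(T)-\sigma(T)\le g-1.$$

A solution $x$ for $\sigma$ with $|x(0)|=1$ solves the system for $\sigma'$ with $r(t)=\mathsf B(x(\sigma(t))-x(\sigma'(t)))$. By (9), $\sum_{t<T}|r(t)|\le16\Gamma\eta T$ and $|x(\sigma'(T))-x(\sigma(T))|\le4\Gamma\eta$. By (8), the total error is at most $16\tau\Gamma^2\eta+4\Gamma\eta\le\varepsilon/4$. ∎

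### D. Data-driven stability criteria for analysis and controller design

**Algorithm 1 (Analysis of a gain $K$).**

1. Compute $\mathcal N$ from Lemma 5 for the list $(\mathcal F_0,K)$, the snapshot type, $s=3q$ and accuracy $\eta$.
2. For each $y'\in\mathcal N$, solve (11) with $K'=K$. Collect one solution of each feasible problem in a set $\mathcal P(K)\subseteq\Omega$.
3. Return $\hat\gamma(K):=\max\{\|\Psi(K,\Delta,\sigma)\|\mid\Delta\in\mathcal P(K),\ \sigma\in\mathcal S\}$.

**Algorithm 2 (Controller design).**

1. Compute $\mathcal N$ from Lemma 5 for the list $\mathcal F_0$, tuples $(e_a,k_a)_{a=1}^m$ of input and state vectors, $s=\max\{2m,3q\}$ and accuracy $\eta/(4m)$.
2. For each $(e_a',k_a')_a\in\mathcal N$, form $\tilde K=\sum_ae_a'k_a'^\top$. Collect the gains $\tilde K/\max\{1,\|\tilde K\|\}$ in a set $\mathcal K$.
3. Return a minimizer $\hat K$ of $\hat\gamma$ over $\mathcal K$.

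We can now state the main result, in the original input units.

**Theorem 8.** Suppose Assumption 1 holds. Let $T\ge\bar h\ge1$, $\kappa>0$ and $\varepsilon\in(0,1)$, and let $\tau$ satisfy (6).

a) For every $K$ with $\|K\|\le\kappa$,
$$\hat\gamma(K)\le\gamma(K)\le\hat\gamma(K)+\varepsilon.$$

b) Let $\gamma^\star:=\min_{\|K\|\le\kappa}\gamma(K)$. Then $\|\hat K\|\le\kappa$,
$$\hat\gamma(\hat K)\le\gamma^\star+\varepsilon\qquad\text{and}\qquad\gamma(\hat K)\le\gamma^\star+2\varepsilon.$$

c) There is a bound $f$, depending only on $(c,\chi,\tau,\varepsilon)$ for Algorithm 1 and only on $(m,c,\chi,\tau,\varepsilon)$ for Algorithm 2, with the following properties. The algorithm inspects at most $f$ plants, gains and patterns. It uses at most $f(1+\log T)$ matrix operations of order at most $f\cdot(n+m)$, and at most $f$ SDPs (11).

*Proof.* a) The first inequality holds because only consistent systems and actual patterns are inspected.

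For the second, choose $\Delta$, $\sigma$ and a solution $x$ with $|x(0)|=1$ and $|x(\sigma(T))|=\gamma(K)$. By Lemma 5, an $\eta$-symmetry of $(\mathcal F_0,K)$ sends its snapshot tuple to some $y'\in\mathcal N$. By Lemma 6 with $K'=K$, problem (11) is feasible for $y'$, and the stored solution satisfies $\|\Psi(K,\Delta',\sigma)\|\ge\gamma(K)-3\varepsilon/4$. Lemma 7 then gives $\hat\gamma(K)\ge\gamma(K)-\varepsilon$.

b) Let $K$ attain $\gamma^\star$. Write $K=\sum_ae_ak_a^\top$ with the standard basis vectors $e_a$ and $k_a=K^\top e_a$. Let $y'\in\mathcal N$ be the representative of $y=(e_a,k_a)_a$ from Lemma 5, and let $K'\in\mathcal K$ be the resulting gain.

Choose a trajectory that attains $\gamma(K')$, with pattern $\sigma$ and snapshot tuple $z$. Lemma 5 provides an $\eta/(4m)$-symmetry $U$ that sends $y$ to $y'$ and $z$ to some $z'$. For every outcome,
$$\|UKU-\tilde K\|\le\sum_a\big(|Ue_a-e_a'|+|Uk_a-k_a'|\big)\le\eta/2.$$
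Hence $\|\tilde K\|\le1+\eta/2$ and $\|\tilde K-K'\|\le\eta/2$. It follows that $\|UK'U-K\|=\|K'-UKU\|\le\eta$.

We may therefore apply Lemma 6 with the roles of $K$ and $K'$ exchanged. It yields $\Delta'\in\Omega$ with
$$\gamma^\star\ge\|\Psi(K,\Delta',\sigma)\|\ge\gamma(K')-\varepsilon.$$
By a), $\hat\gamma(\hat K)\le\hat\gamma(K')\le\gamma(K')\le\gamma^\star+\varepsilon$ and $\gamma(\hat K)\le\hat\gamma(\hat K)+\varepsilon$.

c) The lists contain at most $3c+6$ matrices, and (10) bounds $1/\eta$ and $q$ in terms of $(\chi,\tau,\varepsilon)$. Lemma 5 thus bounds the sizes of $\mathcal P(K)$ and $\mathcal K$, the work to construct them and the number of SDPs. The set $\mathcal S$ is found by checking the gaps of at most $2^q$ unions of cells.

For $\sigma\in\mathcal S$, the horizon splits into $O(q)$ stretches on which either every instant is sampled or the input is held. On these stretches the transitions are powers of $A+BK$ or of $\left[\begin{smallmatrix}A&B\\0&I\end{smallmatrix}\right]$. Repeated squaring computes $\Psi$ with $O(q(1+\log T))$ products. ∎

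Fix $\varepsilon=1/4$, and say that a gain $K$ *passes* if $\hat\gamma(K)<3/4$.

**Corollary 9.** Suppose Assumption 1 holds.

a) A gain $K$ with $\|K\|\le\kappa$ is robustly stabilizing if and only if it passes for some $T\ge\bar h$.

b) A robustly stabilizing gain exists if and only if $\hat K$ passes for some $\kappa$ and $T\ge\bar h$. In this case $\hat K$ solves Problem 2.

c) If a gain $K$ with $\|K\|\le\kappa$ achieves (5), then both $K$ and $\hat K$ pass for every $T\ge\bar h+\alpha^{-1}\ln(4M)$.

*Proof.* A passing gain has $\gamma<1$ by Theorem 8, so it is robustly stabilizing by Lemma 3. Under the hypothesis of c), Lemma 3 gives $\gamma(K)\le1/4$. Theorem 8 then gives $\hat\gamma(K)\le1/4$ and $\hat\gamma(\hat K)\le1/2$. Every robustly stabilizing gain achieves (5) for some $M$ and $\alpha$, which proves the remaining implications. ∎

By c), the required $\tau$ is bounded in terms of the overshoot $M$ and the dimensionless numbers $\omega\bar h$ and $\omega/\alpha$.

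For Problem 3, test all $\bar h\le k$ with $T=\kappa=k$, for increasing $k$. The largest bound that passes never exceeds $\bar h_{\rm MSI}$. It equals $\bar h_{\rm MSI}$ for all large $k$ if that number is finite, and it tends to infinity otherwise. We do not claim a rule for recognizing that the final value has been reached.

**Remark 10.** For the quadratic bound (2), we have $c=0$ and $\chi=1$. A solution of (11) then remains a solution after compression to a map from $\operatorname{span}_j\{C_1\xi_j',C_2K'\xi_j'\}$ to $\operatorname{span}_j\{\varphi_j',\psi_j'\}$. Each SDP thus has at most $4q^2$ variables. With the usual cubic cost per matrix operation and fixed $(m,\tau,\varepsilon)$, design costs $O(n^3(1+\log T))$ once (4) has been formed.

**Remark 11.** The strictness required for (3) in Lemma 2 can be arranged by increasing $\bar d$. The consistent sets are compact and shrink to $\Sigma_{AB}$ as the increase vanishes, so a sufficiently small increase preserves $\gamma(K)<1$. Hence, for both noise models, every gain and sampling bound certified in [1] can also be certified by Corollary 9.

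## IV. Example and Discussion

### A. Comparison with existing conditions

Consider the system
$$x_1(t+1)=-\tfrac12x_2(t)+d(t),\qquad x_2(t+1)=x_1(t),\qquad x_3(t+1)=x_3(t)+u(t).$$
The inputs $0,0,1,0$ and the states
$$(0,4,0),\quad(-2,0,0),\quad(0,-2,0),\quad(1,0,1),\quad(0,1,1)$$
form a trajectory with invertible $Z$. Suppose we know either that $|d(t)|\le3/2$ or that $\sum_td(t)^2\le3$.

Only the first row of $[A\ B]$ is uncertain. It equals $(\delta_1,\ \delta_2-\frac12,\ \delta_3,\ \delta_4)$, where the sequence $(4\delta_2,\ -2\delta_1,\ \delta_4-2\delta_2,\ \delta_1+\delta_3)$ satisfies the noise bound. Under either bound, $|\delta_1|<1$ and $|\delta_2|<1/2$. The upper left $2\times2$ block of $A$ has the characteristic polynomial $\lambda^2-\delta_1\lambda+\frac12-\delta_2$ and is therefore Schur stable.

The gain $K=[0\ \ 0\ \ {-1/\bar h}]$ multiplies $x_3$ by $1-h/\bar h$ over a sampling interval of length $h$. So $x_3$ and $u$ decay exponentially, and $K$ is robustly stabilizing. By Corollary 9, Algorithm 2 succeeds for every $\bar h$, with suitable $\kappa$ and $T$.

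On the other hand, $\delta=(\pm\frac34,0,0,0)$ is consistent under both bounds. For these two systems and any $K$, the matrix $A+BK$ is block triangular with leading block
$$A_\pm=\begin{bmatrix}\pm3/4&-1/2\\1&0\end{bmatrix}.$$
The product $A_+A_-$ has trace $-25/16$ and determinant $1/4$, so it has an eigenvalue below $-1$. No gain therefore admits a Lyapunov function common to all consistent matrices $A+BK$. The data-driven conditions of [1] and [3] imply the existence of such a function, so they are infeasible for every $K$ and every $\bar h$.

### B. Comparison of complexity

Table I compares the approaches for the quadratic bound (2) with $B_d=I$.

**Table I.** Problem sizes for fixed $(m,\tau,\varepsilon)$.

| Method | Lossless for large $T,\kappa$ | Size |
|---|---|---|
| Input/output approach [1], [3] | no | SDP with $O(n^2)$ variables |
| Vertex enumeration as in [1] | no | $2^{n(n+m)}$ plants |
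| Gridding | yes | $2^{\Theta(n^2)}$ plants, $2^{\Theta(n)}$ gains |
| Theorem 8 | yes | $O(1)$ plants, gains and patterns |

The constant in the last row is very large. Our bound on $f$ is triply exponential in a polynomial of $m$, $c$, $\chi$, $e^\tau$ and $1/\varepsilon$, so the LMIs of [1] remain the practical choice when they are feasible.

Some dependence on the margins and on the noise description is unavoidable unless P = NP. This follows from two known results:

- It is NP-hard to decide whether all infinite products of two given rational matrices tend to zero [20].
- Given a graph with nonnegative weights and a number $k>0$, it is NP-hard to distinguish a maximum cut of at least $k$ from one of at most $0.95k$ [21].

**Proposition 12.** Problem 1 is NP-hard for noise-free data and $\bar h=2$. Under (3), it is NP-hard to distinguish $\gamma(K)\le0.99$ from failure of robust stability, even for $\bar h=T=1$ and $\tau=3$.

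*Proof.* Let $\Phi_1,\Phi_2$ be given. We may assume that $\Phi_1-I$ is invertible, since otherwise the powers of $\Phi_1$ do not tend to zero. Take $B=I$, $A=(\Phi_2-\Phi_1)(\Phi_1-I)^{-1}$ and $K=\Phi_1-A$. The transition matrices over sampling intervals of lengths one and two are $\Phi_1$ and $\Phi_2$. Starting at zero, the inputs $e_1,-Ae_1,\dots,e_n,-Ae_n$ give data that identify the system.

For the second claim, let $\mathcal L$ be the Laplacian of a graph on $n$ vertices. We may assume that the total weight is at most $2k$, since otherwise there is a cut of weight at least $k$. By rounding a matrix square root, compute a rational $S$ with
$$\|S^\top S-\mathcal L/(4k)-(0.02/n)I\|\le0.01/n.$$
Then $S$ is invertible. The number $\rho:=\max_{v\in\{\pm1\}^n}|Sv|$ satisfies $\rho^2-\mathrm{maxcut}/k\in[0.01,0.03]$. Thus $\rho\ge1$ in one case and $\rho\le0.99$ in the other.

Excite $A=0$, $B=B_d=I$ from the origin with the columns of $S^{-\top}$, each followed by a zero input, and let $\bar d=1$. The consistent systems are $A=D_1S^\top$, $B=I+D_2S^\top$, where all columns of $D_1,D_2$ have norm at most one. Since $D_1^\top$ maps the unit ball into $[-1,1]^n$, we have $\|A\|\le\rho$. For a maximizing $v$, the choice $D_1=Svv^\top/\rho$ gives $A$ the eigenvalue $\rho$.

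Hence $\gamma(0)=\rho$, and $K=0$ is not robustly stabilizing if $\rho\ge1$. Finally, $\|[A\ \ B-I]\|\le\sqrt2\rho\le3$. So (4) holds with $A_0=0$, $B_0=I$, $E=3I$ and $[C_1\ C_2]=I$, and (6) holds with $\kappa=1$ and $\omega=\tau=3$. ∎

## V. Summary and Outlook

We gave necessary and sufficient criteria for data-driven analysis and static state-feedback design under aperiodic sampling, for full-rank data with quadratic or pointwise noise bounds. For a quadratic bound, fixed accuracy and a fixed normalized horizon, the number of models to be inspected does not grow with the state dimension. The same holds for the candidate gains when the number of inputs is fixed.

Two questions remain open. One is whether the design result can be made independent of $m$. The other is whether an adaptive choice of the test sets can bring them to a practical size.

## Appendix

### A. A subspace that represents all moments

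**Lemma 13.** Let $Q_1,\dots,Q_k$ be contractions on a Euclidean space, let $\delta,\nu\in(0,1)$, and put $\ell:=\lceil12k/\delta^2\rceil$. One can compute a subspace $V$ with
$$\dim V\le(3\ell)^k(2k+2)^{(\ell+1)\lceil\nu^{-2}\rceil}$$
and the following property. For every $y$ in the unit ball, there are $\hat y$ and $\bar y\in V$ in the unit ball with $|y-\hat y|\le\nu$ and
$$|(\hat y+\bar y)^\top Q_i(\hat y-\bar y)|\le\delta,\qquad i\in\mathbb N_{[1,k]}.$$

*Proof.* Let $\mu(v):=(v^\top Q_iv)_{i=1}^k$. Let $\Lambda$ be a $1/\ell$-net of the unit sphere of $\mathbb R^k$ with at most $(3\ell)^k$ points.

*Construction.* Start with $V_0=\{0\}$. Given $V_j$, let
$$V_j^+:=V_j+\sum_i(Q_iV_j+Q_i^\top V_j),\qquad\mathcal W_j:=(V_j^+)^\perp.$$
If $\mathcal W_j\ne\{0\}$, compute for each $\zeta\in\Lambda$ a unit vector $v_{j,\zeta}\in\mathcal W_j$ that maximizes $\zeta^\top\mu$. This is a symmetric eigenvector problem. Let $V_{j+1}$ be spanned by $V_j^+$ and these vectors, if any.

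Stop after $(\ell+1)\lceil\nu^{-2}\rceil$ steps and call the result $V$. The dimension bound follows from $\dim V_{j+1}\le(2k+1)\dim V_j+|\Lambda|$. By construction,
$$u^\top v=u^\top Q_iv=v^\top Q_iu=0\qquad\text{for }u\in V_j,\ v\in\mathcal W_j.\tag{13}$$

*Splitting $y$.* Let $\Pi_j$ be the orthogonal projection onto $V_j$. The increments of these projections are mutually orthogonal. Among the $\lceil\nu^{-2}\rceil$ consecutive windows of length $\ell+1$, there is therefore one, starting at some index $a$, with $|(\Pi_{a+\ell+1}-\Pi_a)y|\le\nu$. Put
$$y^0:=\Pi_ay,\qquad y^1:=(I-\Pi_{a+\ell+1})y,\qquad\hat y:=y^0+y^1.$$
If $y^1=0$, take $\bar y=\hat y$. Otherwise let $\mu^*:=\mu(y^1/|y^1|)$, and note that $y^1\in\mathcal W_j$ for all $j\le a+\ell$.

*Matching the moments of $y^1$.* Set $S_a:=0$. For $j=a,\dots,a+\ell-1$, choose $\zeta\in\Lambda$ within $1/\ell$ of $-S_j/|S_j|$, or arbitrarily if $S_j=0$. Put
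$$v_j:=v_{j,\zeta},\qquad S_{j+1}:=S_j+\mu(v_j)-\mu^*.$$
Maximality gives $\zeta^\top(\mu(v_j)-\mu^*)\ge0$. Moreover, $|\mu(v_j)-\mu^*|\le2\sqrt k$ and $|S_j|\le2\sqrt k\,\ell$. It follows that $S_j^\top(\mu(v_j)-\mu^*)\le4k$, and so $|S_{j+1}|^2\le|S_j|^2+12k$. Hence $|S_{a+\ell}|/\ell\le\sqrt{12k/\ell}\le\delta$.

Let $v:=|y^1|\ell^{-1/2}\sum_jv_j$ and $\bar y:=y^0+v\in V$. Relation (13) applies to any two of $y^0,v_a,\dots,v_{a+\ell-1},y^1$. Thus $|\bar y|=|\hat y|\le1$, and
$$(\hat y+\bar y)^\top Q_i(\hat y-\bar y)=(y^1)^\top Q_iy^1-v^\top Q_iv=-|y^1|^2(S_{a+\ell})_i/\ell.$$
This has modulus at most $\delta$. ∎

### B. Proof of Lemma 5

Let $H$ be the direct sum of all the spaces. Extend the members of $\mathcal F$ and their transposes by zero to $2p$ contractions on $H$, called letters. A word $w$ of length $|w|$ is a product of $|w|$ letters, and the empty word is $I$. Sums over words run over all formal sequences of letters.

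Set
$$\nu:=\frac{\eta}{4\sqrt s},\qquad\beta:=\frac1{4p},\qquad\lambda:=\frac{\beta\nu^2}{32},\qquad J:=\lceil32/\nu^2\rceil.$$
The weights $\beta^{|w|}$ of the words of length $i$ sum to $2^{-i}$. Choose $\delta\in(0,1)$ and an integer $l$ such that
$$2s^2\delta^2+16\cdot2^{-l}\le\nu^2\lambda^{J^2}.\tag{14}$$

We divide $y$ and $z$ by $\sqrt s$. As vectors in the products of their entry spaces, they then have norm at most one.

*Step 1: the finite set.* On the product space of the given type, consider the bilinear forms $(y,\tilde y)\mapsto y_b^\top w\tilde y_a$ for all $a,b$ and all $|w|\le l$. Their matrices are contractions. Let $V$ be the subspace that Lemma 13 yields for them, and let $\mathcal N_0$ be a $\nu$-net of its unit ball.

Given $y$, take $\hat y,\bar y$ from Lemma 13 and $y'\in\mathcal N_0$ with $|\bar y-y'|\le\nu$. This choice does not involve $z$.

*Step 2: reflections that map $y$ close to $y'$.* Put $y^\pm:=\hat y\pm\bar y$, so that $|y^\pm|\le2$, and define
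$$W:=\sum_w\beta^{|w|}\sum_a(wy_a^-)(wy_a^-)^\top.$$
The series converges. Each $wy_a^-$ lies in a single summand of $H$, so $W$ is block diagonal.

For $j\ge0$, let $P_j$ be the spectral projection of $W$ for the eigenvalues at least $\lambda^j$, and let $U_j:=I-2P_j$. Each $U_j$ is block diagonal, symmetric and orthogonal. The $P_j$ increase with $j$, and
$$P_j\preceq\lambda^{-j}W,\qquad(I-P_j)W(I-P_j)\preceq\lambda^jI.\tag{15}$$

We bound the words of length at most $l$ by Lemma 13, and the longer ones by $|y^+|^2|y^-|^2\le16$. With (14), this gives
$$\sum_b(y_b^+)^\top Wy_b^+=\sum_w\beta^{|w|}\sum_{a,b}\big((y_b^+)^\top wy_a^-\big)^2\le\nu^2\lambda^{J^2}.$$
For $1\le j\le J^2$, (15) therefore yields $|P_jy_a^+|\le\nu$. Since $y_a^-(y_a^-)^\top\preceq W$, it also yields $|(I-P_j)y_a^-|\le\lambda^{j/2}\le\nu$.

Now $U_j\hat y_a-\bar y_a=(I-P_j)y_a^--P_jy_a^+$. Adding the errors $|y-\hat y|$ and $|\bar y-y'|$, we obtain
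$$|U_jy_a-y_a'|\le4\nu,\qquad1\le j\le J^2.\tag{16}$$

*Step 3: the reflections almost commute with the letters.* For a letter $F$, the terms of $\beta FWF^\top$ occur among those of $W$, so $\beta FWF^\top\preceq W$. By (15),
$$(I-P_{j+1})FP_jF^\top(I-P_{j+1})\preceq(\lambda/\beta)I.$$
Hence $\|(I-P_{j+1})FP_j\|^2\le\nu^2/32$. The same argument for $F^\top$ gives $\|P_jF(I-P_{j+1})\|^2\le\nu^2/32$.

The two terms in $P_jF-FP_j=P_jF(I-P_j)-(I-P_j)FP_j$ have orthogonal ranges. For $j\ge1$ and every $v$, it follows that
$$|(P_jF-FP_j)v|^2\le\frac{\nu^2}{8}|v|^2+2|(P_{j+1}-P_j)v|^2+2|(P_j-P_{j-1})v|^2.$$
Over any $J$ consecutive positive indices, the right-hand side has mean at most $(\nu^2/8+4/J)|v|^2\le\nu^2|v|^2/4$. Also, $|(U_jFU_j-F)v|=2|(P_jF-FP_j)v|$. Drawing $j$ uniformly from such a block therefore makes $U_j$ a $\nu$-symmetry, and in particular an $\eta$-symmetry.

*Step 4: the second tuple.* By orthogonality of the increments, some $i\in\mathbb N_{[0,J-1]}$ satisfies
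$$\sum_a|(P_{(i+1)J}-P_{iJ})z_a|^2\le1/J.$$
Let $z_a':=U_{iJ}z_a$, and let $U=U_j$ with $j$ uniform in $\mathbb N_{[iJ+1,(i+1)J]}$. Then $U$ is an $\eta$-symmetry by Step 3, all its outcomes satisfy (16), and $|Uz_a-z_a'|\le2/\sqrt J\le\nu$.

Finally, multiply all tuples by $\sqrt s$, which makes the errors at most $4\nu\sqrt s=\eta$. Define $\mathcal N$ by projecting each entry of each element of $\sqrt s\,\mathcal N_0$ onto the unit ball. This does not increase the distance to $Uy_a$, which lies in that ball.

*Step 5: size.* In (14), both $l$ and $\log(1/\delta)$ can be taken polynomial in $(p,s,1/\eta)$. The numbers $k$ and $\ell$ in Lemma 13 are then at most singly exponential in such a polynomial. Consequently, $\dim V$ is at most doubly exponential, and the size of $\mathcal N$ and the operation count are at most triply exponential. All operations that depend on the data act on $H$ or on the product space of the given type. ∎
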